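# A short proof of the Razumikhin discretization bound for convex Lyapunov functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a Lipschitz time delay system with an equilibrium at the origin, and a convex function $V$ lying between two positive multiples of $\|\cdot\|_2^2$. A result of Schlaginhaufen states that, along solutions which do not decay too fast, the Razumikhin condition with factor $q$ on a grid of small step $\tau$ implies the continuous condition with factor $q+\mathcal O(\tau^2)$. We derive this bound from one integral identity and one application of Jensen's inequality, without differentiating $V$ or the vector field. We recover the original explicit constant whenever the function bounding the decay is nondecreasing or the sampled window is at least twice the delay. In the remaining case we prove a corrected constant and show that the printed one can fail. A free parameter in the same argument gives the optimal leading coefficient for convex, possibly nonsmooth, $V$.

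## 1 Introduction

### 1.1 Motivation

In Razumikhin's method, a Lyapunov function has to decrease only when its recent values are at most $q$ times its present value [3]. A learning algorithm can test this premise at finitely many past times only. It may therefore demand a decrease where the theory does not, and one would like to know how much is lost.

### 1.2 Prior work

Proposition 6.6 of Schlaginhaufen's thesis [1] shows that the loss is quadratic in the grid step. It is the most substantial result proved there, and we take it as the main theorem. Its proof has four stages:

1. The linear interpolation error of the solution is bounded using Rolle's theorem and the chain rule on the space of histories.
2. A separate claim bounds $\nabla V$ on a ball, using the tangent inequality and Cauchy–Schwarz.
3. The resulting Lipschitz constant, together with convexity, transfers the interpolation error to $V$.
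4. The error is absorbed into the maximum of $V$.

A variant without explicit constant appears as Proposition 2 of Schlaginhaufen, Wenk, Krause and Dörfler [2]. We have not consulted the appendix in which that variant is proved. Our comparison is with the proof in [1], the simplest one known to us. Recent work on neural Razumikhin certificates [4] treats discrete time, where the history needs no discretization in time.

We keep the plan of [1], which is to interpolate and then absorb the error. We also use the classical device of extending a segment beyond its endpoint before applying convexity. It is familiar from proofs that convex functions are locally Lipschitz, such as that of Roberts and Varberg [5]; see also [6].

### 1.3 Contribution

Our observation is that each point of the solution in the sampled window is an exact convex combination of three points. Two are the neighbouring samples. The third has weight $\mathcal O(\tau^2)$ and norm at most twice the maximal norm on the window.

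Jensen's inequality for this combination replaces stages 2 and 3, and gives precisely the coefficient $4c_2-c_1$ of [1]. No bound on the gradient or the Lipschitz constant of $V$ is needed. Stage 1 reduces to an identity involving first derivatives only. Both differentiability assumptions of [1] therefore disappear.

Section 3.1 contains the whole proof, and Section 3.2 translates it to the hypotheses of [1]. Neither depends on the later material, which gives the optimal leading coefficient (Section 3.3) and a counterexample to the printed constant for a non-monotone decay bound (Appendix A.1).

## 2 Time delay systems

This section fixes the notation and the standing assumptions.

### 2.1 Basics

Let $r\ge0$, equip $\mathcal C([-r,0],\mathbb R^n)$ with the supremum norm, and write $x_t(s):=x(t+s)$. We consider

$$\dot x(t)=f(x_t),\qquad f \text{ is } L_f\text{-Lipschitz},\qquad f(0)=0. \tag{2.1}$$

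Fix a time $t_0$, a step $\tau>0$ and an integer $K\ge1$, and put

$$r_V:=K\tau,\qquad I:=[t_0-r_V,t_0],\qquad \rho:=\max_{t\in I}\|x(t)\|_2 .$$

The trajectory $x$ is continuous on $[t_0-r_V-2r,t_0]$ and solves (2.1) on $[t_0-r_V-r,t_0]$. This requirement and $f(0)=0$ are left implicit in the statement of [1, Proposition 6.6], and both are used in its proof.

### 2.2 Razumikhin condition

Throughout, $V:\mathbb R^n\to\mathbb R_+$ is convex and satisfies

$$c_1\|\xi\|_2^2\le V(\xi)\le c_2\|\xi\|_2^2\qquad\forall\xi\in\mathbb R^n,$$

where $0<c_1\le c_2$. We put $\kappa:=c_2/c_1$. The discretized Razumikhin condition is

$$V(x(t_0-k\tau))\le qV(x(t_0))\qquad\forall k\in\{0,\dots,K\}. \tag{2.2}$$

## 3 Discretization of Razumikhin condition

We first prove the bound in terms of a number $G$ that compares the earlier part of the trajectory with $\rho$. We then obtain $G$ from the decay assumption of [1], and finally discuss the constant.

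### 3.1 Main result

**Proposition 3.1** *In the setting of Section 2, let $G\ge1$ be such that*

$$\|x(t)\|_2\le G\rho\qquad\forall t\in[t_0-r_V-2r,t_0]. \tag{3.1}$$

*If (2.2) holds and $8c_1>(4c_2-c_1)L_f^2G\tau^2$, then for all $s\in[-r_V,0]$,*

$$V(x(t_0+s))\le\tilde q(\tau)V(x(t_0)),\qquad \tilde q(\tau)=\frac{q}{1-(4c_2-c_1)L_f^2G\tau^2/(8c_1)} . \tag{3.2}$$

**Proof** Put $\delta:=L_f^2G\tau^2/8$. Let $W$ be the maximum of $V(x(\cdot))$ on $I$, attained at $t$, and note that $c_1\rho^2\le W$. Choose $\theta\in[0,1]$ such that $t-\theta\tau$ and $t+(1-\theta)\tau$ are consecutive sample times, and set

$$y:=(1-\theta)\,x(t-\theta\tau)+\theta\,x(t+(1-\theta)\tau).$$

By the fundamental theorem of calculus,

$$x(t)-y=\theta(1-\theta)\tau\int_0^1\big[f(x_{t-\sigma\theta\tau})-f(x_{t+\sigma(1-\theta)\tau})\big]\,d\sigma .$$

The two histories are $\sigma\tau$ apart in time, and $\|\dot x\|_2\le L_fG\rho$ on $[t_0-r_V-r,t_0]$ by (2.1) and (3.1). So the integrand has norm at most $L_f^2G\rho\,\sigma\tau$. Since $\theta(1-\theta)\le1/4$, we get $x(t)-y=\delta w$ for some $w$ with $\|w\|_2\le\rho$. Equivalently,

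$$(1+\delta)\,x(t)=y+\delta\,(x(t)+w),\qquad\text{where }\|x(t)+w\|_2\le2\rho .$$

This expresses $x(t)$ as a convex combination of the two samples and $x(t)+w$. Jensen's inequality and (2.2) give

$$(1+\delta)W\le qV(x(t_0))+4\delta c_2\rho^2\le qV(x(t_0))+4\kappa\delta W .$$

Solving for $W$ yields (3.2). □

### 3.2 Decay assumption

In [1] it is assumed that $r_V\ge r$, and that there is a function $g\ge1$ such that along the trajectory, for all $t$ and all $c>0$,

$$\max_{s\in[t-r_V,t]}\|x(s)\|_2\le g(c)\max_{s\in[t-r_V+c,\,t+c]}\|x(s)\|_2 . \tag{3.3}$$

**Corollary 3.2** *Assume $r_V\ge r$ and (3.3). Then Proposition 3.1 applies with $G=\max\{g(r),g(2r)\}$. If $r_V\ge2r$ or $g(r)\le g(2r)$, it applies with $G=g(2r)$.*

**Proof** On the windows of length $r_V$ ending at $t_0$, $t_0-r$ and $t_0-2r$, the norm of $x$ is at most $\rho$, $g(r)\rho$ and $g(2r)\rho$, respectively. These windows cover the interval in (3.1). The middle one is redundant if $r_V\ge2r$. □

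With $G=g(2r)$, the step size condition and the bound (3.2) are exactly those of [1, Proposition 6.6]. In every case $\tilde q(\tau)=q+\mathcal O(\tau^2)$.

The thesis uses $g(2r)$ also when $r_V<2r$ and $g(r)>g(2r)$, because its estimate (6.9) passes over the middle window. This is harmless if $g$ is read as nondecreasing, as it is in the example given there. For arbitrary $g$ the printed constant can fail, as Appendix A.1 shows. The case distinction above is thus a correction that the statement needs.

The variant in [2] assumes $\rho>\varepsilon$ in place of (3.3). It follows from Proposition 3.1 by taking $G=\varepsilon^{-1}\max_{[t_0-r_V-2r,t_0]}\|x\|_2$.

### 3.3 Optimal constant

The denominator in (3.2) is $1-(4\kappa-1)\delta$, with $\delta=L_f^2G\tau^2/8$. Moving the third point of the convex combination improves $4\kappa-1$ to

$$C:=2\kappa+2\sqrt{\kappa(\kappa-1)}<4\kappa-1 .$$

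**Proposition 3.3** *In the setting of Section 2, assume (2.2), (3.1) and $C\delta<1$. Then*

$$\max_{t\in I}V(x(t))\le\frac{q}{1-C\delta}\,V(x(t_0)).$$

*For every $\kappa\ge1$, no smaller number than $C$ has this property for all such systems and all convex, possibly nonsmooth, $V$ with $c_2/c_1=\kappa$.*

**Proof** We use the notation of the proof of Proposition 3.1. For any $\lambda>0$,

$$(1+\lambda\delta)\,x(t)=y+\lambda\delta\,(x(t)+w/\lambda).$$

Jensen's inequality gives $(1+\lambda\delta)W\le qV(x(t_0))+\lambda\delta\kappa(1+1/\lambda)^2W$, that is,

$$\Big(1-\big[2\kappa+(\kappa-1)\lambda+\kappa/\lambda\big]\delta\Big)W\le qV(x(t_0)).$$

The infimum of the square bracket over $\lambda>0$ is $C$, which proves the bound.

For optimality, take $K\ge2$, $\tau=\pi/K$ and $t_0=\tau/2$. The function $x(t)=\cos t/\cos(\tau/2)$ solves $\dot x(t)=-x(t-\pi/2)$. Here $L_f=G=1$, so $\delta=\tau^2/8$. Let

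$$V(\xi):=\max\{\xi^2,\ 1+C(|\xi|-1)\},$$

which is convex. Since $C^2=4\kappa(C-1)$, we have

$$\kappa\xi^2-1-C(|\xi|-1)=\kappa\big(|\xi|-C/(2\kappa)\big)^2\ge0,$$

and hence $\xi^2\le V(\xi)\le\kappa\xi^2$.

Every sample time has distance at least $\tau/2$ from $\pi\mathbb Z$. So $|x|\le1$ at the samples, while $x(t_0)=1$. Thus $V(x(t_0))=1$ and (2.2) holds with $q=1$. However, $0\in I$ and

$$V(x(0))\ge1+C\Big(\frac1{\cos(\tau/2)}-1\Big)\ge1+C\delta .$$

For any $C'<C$, this exceeds $1/(1-C'\delta)$ once $K$ is large. □

## 4 Summary and future work

### 4.1 Summary

The discretization bound follows from writing a point of the solution as a convex combination of two samples and one point of small weight. The argument needs only a Lipschitz vector field vanishing at the origin, a convex $V$ with quadratic bounds, and the bound (3.1) on the earlier trajectory. In particular, it covers neural delay equations with ReLU activations that meet these conditions.

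### 4.2 Future work

For $\kappa>1$ the extremal function in Proposition 3.3 has corners. The networks in [1] use smoothed activations, so it would be useful to determine the optimal coefficient under a prescribed bound on the Hessian of $V$.

## A Appendix

### A.1 A non-monotone decay bound

**Proposition A.1** *There are a continuously differentiable $f$ as in (2.1), a periodic solution $x$, a function $g\ge1$ satisfying (3.3), and parameters with $r_V=r$, such that for $V=\|\cdot\|_2^2$ and $G=g(2r)$ both (2.2) and the step size condition hold, but (3.2) fails.*

**Proof** We construct a solution whose large earlier values drive a narrow peak between two samples. Let $a\ge1$. All $\mathcal O$-constants below are independent of $a$.

*The system.* Define $x=(z,v):\mathbb R\to\mathbb R^2\times\mathbb R$ by

$$z(t):=e^{a\cos t}(\cos t,\sin t),\qquad v(t):=\Phi(z(t-\pi)),$$

$$\Phi(\xi):=2\max\{0,\,1-e^{-a}\|\xi-z(0)\|_2^2\}^3 .$$

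Fix a smooth function $\chi$ that vanishes on $[0,1/2]$ and equals $1$ on $[1,\infty)$. Put

$$F(\xi):=\chi(e^a\|\xi\|_2)\Big((-\xi_2,\xi_1)-\frac{a\xi_2}{\|\xi\|_2}\,\xi\Big),\qquad F(0):=0,\qquad h:=\nabla\Phi^\top F .$$

Since $\|z\|_2\ge e^{-a}$, we have $\dot z(t)=F(z(t))$ and $\dot v(t)=h(z(t-\pi))$. This is a system with delay $r=\pi$ and a continuously differentiable $f$ with $f(0)=0$.

The bracket in $F$ is positively homogeneous of degree one. The gradient of the cutoff is $\mathcal O(e^a)$ and is supported in $\|\xi\|_2\le e^{-a}$. Hence $DF=\mathcal O(a)$ everywhere. On the support of $\Phi$ we have

$$F=\mathcal O(ae^a),\qquad \nabla\Phi=\mathcal O(e^{-a/2}),\qquad \nabla^2\Phi=\mathcal O(e^{-a}),$$

so $\nabla h=\mathcal O(a)$. Thus $L_f=\mathcal O(a)$, and we can fix $a$ so large that

$$3L_f^2/8<e^a/20. \tag{A.1}$$

Take $r_V=\pi$, $t_0=3\pi/2$ and $c_1=c_2=1$. The solution is $2\pi$-periodic and never zero. So (3.3) holds with $g(2\pi)=1$ and $g(c)=\max\|x\|_2/\min\|x\|_2$ for all other $c$.

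*The peak.* The window $I$ consists of the times $\pi+s$ with $|s|\le\pi/2$, and

$$V(x(\pi+s))=e^{-2a\cos s}+\Phi(z(s))^2 .$$

The distance from $z(0)$ to the line through $0$ and $z(s)$ is $e^a|\sin s|$. Therefore

$$\Phi(z(s))^2\le4\max\{0,\,1-e^a\sin^2s\}.$$

In particular $V(x(t_0))=1$, while $W_0:=V(x(\pi))=4+e^{-2a}\in(4,5)$. Since $1-\cos s\le\sin^2s$ on this range of $s$,

$$e^{-2a\cos s}\le\min\{1,\ e^{-2a}+2a\sin^2s\}.$$

Adding these bounds and using $2a\le e^a$, we obtain

$$V(x(\pi+s))\le\max\{1,\ W_0-3e^a\sin^2s\}. \tag{A.2}$$

*The grid.* Let $\tau=\pi/K$, with $K$ odd and so large that $e^a\tau^2/20<1/2$. By (A.1), the step size condition holds for $G=g(2r)=1$. At the sample times, $s$ is an odd multiple of $\tau/2$, so $\sin^2s\ge\tau^2/\pi^2$. As $3/\pi^2>W_0/20$, inequality (A.2) gives (2.2) with

$$q:=W_0(1-e^a\tau^2/20)>1 .$$

But by (A.1),

$$\tilde q(\tau)V(x(t_0))=W_0\,\frac{1-e^a\tau^2/20}{1-3L_f^2\tau^2/8}<W_0=V(x(\pi)),$$

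so (3.2) fails. □

### A.2 Universal approximation

The representation result [1, Proposition 4.1] also has a very short proof, which we record for completeness. It adds a time cutoff to the construction of Zhu, Guo and Lin [7] for delay equal to $T$, and we claim no novelty for it. See Kuehn and Kuntz [8] for a systematic treatment.

**Proposition A.2** *For any map $H:\mathbb R^n\to\mathbb R^n$ and any $\tau,T>0$, there is an equation $\dot x(t)=f(t,x(t),x(t-\tau))$ whose solution from each constant history $x_0$ at time $0$ satisfies $x(T)=H(x_0)$.*

**Proof** Choose a continuous function $b$ supported in $[0,\min\{\tau,T\}]$ with integral $1$. Let $f(t,\xi,\eta):=b(t)(H(\eta)-\eta)$. Wherever $b(t)\ne0$ we have $x(t-\tau)=x_0$, so $\dot x(t)=b(t)(H(x_0)-x_0)$. Integration over $[0,T]$ gives the claim. □
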